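# On the existence of a best adaptive volatility density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the joint stationary density of $d$ volatilities from squared returns, a multiplicative deconvolution problem with $\chi^2$ errors. We ask whether one data-driven estimator can be as good, up to a constant, as every other adaptive estimator on every regularity class, however anisotropic. The answer is yes if and only if $d\le2$, and then a spectral cut-off with one isotropic parameter suffices. For $d\ge3$ the unavoidable loss is of exact order $\log\log n$. It already occurs for ellipsoids with monotone weights, but disappears for convex weights. For a general family of super smooth errors, we characterise the existence of a best estimator by the volume of the level sets of their Mellin transform.

## 1. Introduction

Our aim is to estimate the marginal density $f$ of a strictly stationary sequence $(X_i)$ in $\mathbb R_+^d$ from the componentwise products
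$$Y_i=X_iU_i,\qquad i=1,\dots,n. \tag{1.1}$$
The errors $U_i$ are i.i.d. with known density $g$ and independent of $(X_i)$. Until Section 4, their coordinates are independent $\chi^2_1$ variables.

For volatility models, a penalised univariate deconvolution estimator was studied by [8] and a multivariate kernel estimator by [19]. Building on [2], Brenner Miguel [3] treated $d=2$ by inverting the Mellin transform on a rectangle with data-driven sides $k_1,k_2$. As in [9], the two parameters are meant to follow the anisotropy of $f$. The penalty in [3] exceeds the variance by the factor $k_1k_2$.

Some loss of this kind is expected. In a univariate sequence model with exponential ill-posedness, [17] proved that adaptation costs a logarithm, and [7] constructed a sharp adaptive estimator. The case of dominating bias is treated in [5]. These results, like the notion of adaptive rate in [16], refer to a prescribed scale of classes with finitely many parameters. They leave open whether a richer family of cut-off regions would do better on other classes.

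We ask whether this enrichment ever ends: *is there an adaptive estimator which no other adaptive estimator improves in order, on any regularity class?* The competitor may be designed for the class in question. For direct observations, the factor $\log n$ of [10] suggests a negative answer. To our knowledge, the question has not been raised for deconvolution. We show that the answer is positive in the bivariate model of [3] and negative as soon as a third asset is added.

Our tools are classical. Cutting off along level sets of the error transform goes back at least to [14], and reducing classes to hyperrectangles to [11]. We also use weighted model selection [1], blocks of logarithmic size [6], the constrained risk inequality [4] and random signs as in [15].

Section 2 contains the results for $\chi^2$ errors, and Section 3 applies them to two examples from [3]. They rest on results for general errors, stated in Section 4. All proofs are in the Appendix.

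**Link with continuous time.** In [3], $dZ_{t,l}=\sqrt{V_{t,l}}\,dW_{t,l}$ for $l=1,2$, where the standard Brownian motion $W$ is independent of $V$. For a step $\Delta\in(0,1)$, the variables $Y_i=\Delta^{-1}(Z_{i\Delta}-Z_{(i-1)\Delta})^2$ satisfy (1.1) with $X_i=\Delta^{-1}\int_{(i-1)\Delta}^{i\Delta}V_s\,ds$.

**Assumptions on the volatility.** We fix $B\ge0$ and assume:

**(B)** The $\beta$-mixing coefficients of $(X_i)$ satisfy $\sum_{h\ge1}h\,\beta_X(h)\le B$.

In Corollary 2.2 this is replaced by the conditions of [3]:

**(A)** $V$ is a continuous, stationary Markov process with marginal density $f_V$, with $\int_0^\infty\beta_V(s)ds<\infty$ and $\mathbb E|\log X_1-\log V_0|_1\le\mathfrak c\sqrt\Delta$.

Unless indicated otherwise, constants $c,C>0$ depend only on $d$, $g$, $B$ and the penalty constant. Throughout, $n$ exceeds such a constant.

## 2. Best adaptive estimation of the volatility density

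**Notation.** We write $\mathcal M[f](t)=\int x^{it}f(x)dx$, where $x^{it}=\prod_lx_l^{it_l}$. As in the main results of [3], the loss is
$$\|h\|^2=\int_{\mathbb R^d_+}|h(x)|^2x_1\cdots x_d\,dx=(2\pi)^{-d}\int_{\mathbb R^d}|\mathcal M[h]|^2 .$$
All densities to be estimated have finite norm. The transform $G=\mathcal M[g]$ satisfies $|G(t)|^{-2}=\prod_l\cosh(\pi t_l)$. We denote by $R_n(\tilde f,\mathcal F)$ the supremum of $\mathbb E\|\tilde f-f\|^2$ over all sequences satisfying (B) with marginal density $f\in\mathcal F$.

Let $\mathbb J$ be $\mathbb Z^d\setminus\{0\}$ with $j$ and $-j$ identified. The *cell* $Q_j$ is the union of the unit cubes centred at $\pm j$, and $Q_0=[-\frac12,\frac12]^d$. The *profile* $\theta(f)\in[0,1]^{\mathbb J}$ is defined by
$$\theta_j(f)^2=(2\pi)^{-d}\int_{Q_j}|\mathcal M[f]|^2 .$$
For square summable $\theta\in[0,1]^{\mathbb J}$, let $\mathcal F(\theta)$ be the set of densities with $\theta_j(f)\le\theta_j$ for all $j$. Thus $\mathcal F_0:=\mathcal F(0)$ consists of the densities whose Mellin transform is supported in $Q_0$.

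**Regularity classes.** A non-empty set $\mathcal F$ of densities is a *regularity class* if

* $f\in\mathcal F$ implies $\mathcal F(\theta(f))\subset\mathcal F$, and
* $\sup_{f\in\mathcal F}\sum_j|j|^{2s}\theta_j(f)^2<\infty$ for some $s>0$.

The first condition says that with any density the class contains all smoother ones. Examples are the ellipsoids
$$\mathcal F_w=\Big\{f:\sum_jw(j)\theta_j(f)^2\le1\Big\},\qquad\text{where }\inf_j w(j)|j|^{-2s}>0\text{ for some }s>0 .$$
Up to equivalent norms, they include the anisotropic Mellin–Sobolev and analytic classes. Weighted $\ell_p$ bodies and sparse classes are covered as well.

We call $w$ *monotone* if it is a non-decreasing function of $|j_1|,\dots,|j_d|$. We call it *convex* if, in addition, each set $\{j\in\mathbb Z^d\setminus\{0\}:w(j)\le\lambda\}\cup\{0\}$ contains all lattice points of its convex hull.

A sequence of estimators $(\tilde f_n)$ is *adaptive* if $R_n(\tilde f_n,\mathcal F_0)=O(1/n)$. This only asks for the parametric rate on the smallest regularity class. An adaptive sequence $(\hat f_n)$ is *best* if
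$$R_n(\hat f_n,\mathcal F)=O\big(R_n(\tilde f_n,\mathcal F)\big)$$
for every regularity class $\mathcal F$ and every adaptive $(\tilde f_n)$.

**Estimation strategy.** Let $\widehat{\mathcal M}(t)=n^{-1}\sum_iY_i^{it}$. For finite $A\subset\mathbb J$, set $Q_A=\bigcup_{j\in A}Q_j$ and
$$\hat f_A(x)=\frac1{(2\pi)^d}\int_{Q_0\cup Q_A}x^{-1-it}\,\frac{\widehat{\mathcal M}(t)}{G(t)}\,dt .$$
We group the cells into *layers* $\mathbb J_k=\{j:|j|_1=k\}$ and put
$$\mathbb J_{\le k}=\bigcup_{i\le k}\mathbb J_i,\quad N_k=|\mathbb J_k|,\quad A_k=A\cap\mathbb J_k,\quad v_k=\frac{e^{\pi k}}n,\quad K=\lceil\log n\rceil .$$
The estimator $\hat f_k:=\hat f_{\mathbb J_{\le k}}$ cuts off at a diamond. We select its radius by
$$\hat k\in\operatorname*{arg\,min}_{0\le k\le K}\big\{-\|\hat f_k\|^2+\chi kv_k\big\}.$$

**Theorem 2.1 (One or two assets).** *Let $d\le2$ and let $\chi$ exceed a constant depending only on $g$. Then*
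$$R_n(\hat f_{\hat k},\{f\})\le\min_{0\le k\le K}\Big\{4\sum_{j\notin\mathbb J_{\le k}}\theta_j(f)^2+3\chi kv_k\Big\}+\frac Cn, \tag{2.1}$$
*and $\hat f_{\hat k}$ is best. More precisely, for each $H>0$ there is a constant $C_H$ such that*
$$R_n(\hat f_{\hat k},\mathcal F)\le C_H\,R_n(\tilde f,\mathcal F)$$
*for every regularity class $\mathcal F$, all $n\ge n_0(\mathcal F)$, and every estimator with $R_n(\tilde f,\mathcal F_0)\le H/n$.*

The constant $C_H$ does not depend on the class. For two assets, therefore, no adaptive choice of an anisotropic region gains more than a constant. The bound (2.1) also implies the oracle bound of [3] up to a constant. Indeed, the rectangle with integer parameters $k_1,k_2\ge1$ lies in the diamond of radius $k_1+k_2\le2k_1k_2$.

The mechanism is as follows. A cell of layer $k$ has variance of order $v_k$. An adaptive estimator can afford a false alarm in this layer only with probability about $e^{-\pi k}$, so it must give up signals of energy below a multiple of $kv_k$. For $d\le2$ this amount pays for the whole layer, because $N_k\le2k$.

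**Corollary 2.2.** *In the bivariate continuous-time model under (A), $\mathbb E\|\hat f_{\hat k}-f_V\|^2$ is at most the right-hand side of (2.1) for $f=f_V$, plus*
$$C(\mathfrak c,\beta_V)\Big(\Delta\log^4n+\frac{\log^2n}{n\Delta}\Big).$$

**Higher dimensions.** Since $N_k\asymp k^{d-1}$, for $d\ge3$ it helps to know where in a layer the signal lies.

**Theorem 2.3 (Three or more assets).** *Let $d\ge3$.*

1. *For every sequence of estimators $(\hat f_n)$ there are a monotone weight $w$ and an adaptive sequence $(\tilde f_n)$ such that, for infinitely many $n$,*
$$R_n(\hat f_n,\mathcal F_w)\ge c\,(\log\log n)\,R_n(\tilde f_n,\mathcal F_w).$$
2. *There is an adaptive sequence $(\check f_n)$ such that $R_n(\check f_n,\mathcal F)=O\big((\log\log n)R_n(\tilde f_n,\mathcal F)\big)$ for every regularity class $\mathcal F$ and every adaptive $(\tilde f_n)$.*

Convexity removes this loss, although the convex weights still form an infinite-dimensional family. Define
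$$\operatorname{cost}(A)=\sum_{k:A_k\neq\emptyset}(|A_k|+k)v_k,\qquad r_n(w)=\inf\Big\{u\ge\tfrac1n:\operatorname{cost}(\{w\le1/u\})\le u\Big\}.$$

**Theorem 2.4 (Convex weights).** *In every dimension there is an adaptive sequence $(\bar f_n)$ such that, for every convex $w$ and every adaptive $(\tilde f_n)$,*
$$R_n(\bar f_n,\mathcal F_w)=O(r_n(w))\qquad\text{and}\qquad r_n(w)=O\big(R_n(\tilde f_n,\mathcal F_w)\big).$$

**Remark 2.5.** The exact rate $1/n$ in the definition of adaptivity is not essential. Let $d\le2$ and $\delta\in(0,1)$. By Proposition 4.2, an estimator that beats $\hat f_{\hat k}$ on $\mathcal F$ by a sufficiently large factor satisfies
$$nR_n(\tilde f,\mathcal F_0)\ge c_\delta\big(nR_n(\hat f_{\hat k},\mathcal F)\big)^{1-\delta}.$$
All our lower bounds concern model (1.1) under (B). We make no optimality claim for $\Delta\to0$, where neighbouring returns can be pooled.

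## 3. Examples of volatility densities

We take $d=2$ and revisit two stationary laws from [3].

**Cox–Ingersoll–Ross volatility.** Let $f$ be a product of Gamma densities with shapes $\rho_1,\rho_2\ge3$, and put $\rho=\rho_1+\rho_2$. Stirling's formula gives $\sum_{j\in\mathbb J_k}\theta_j(f)^2\asymp k^{2\rho-1}e^{-\pi k}$. Choosing $e^{2\pi k}\asymp nk^{2\rho-2}$ in (2.1) yields
$$\mathbb E\|\hat f_{\hat k}-f\|^2=O\big(n^{-1/2}\log^{\rho}n\big).$$
By Corollary 2.2, the same bound holds under (A) with $\Delta=(\sqrt n\log n)^{-1}$.

In contrast, a fixed rectangle with $k_1,k_2\ge1$ has squared bias at least of order $e^{-\pi k_1}+e^{-\pi k_2}$. Given $(X_i)$, its variance is $(2\pi)^{-2}n^{-1}\int(|G|^{-2}-1)\asymp e^{\pi(k_1+k_2)}/n$. The product of these three terms is $1/n$, so no rectangle has risk of smaller order than $n^{-1/3}$.

**Exponential Ornstein–Uhlenbeck volatility.** Here $|\mathcal M[f](t)|^2=e^{-t^T\Sigma t}$ with $\Sigma=\frac17\begin{pmatrix}4&1\\1&2\end{pmatrix}$. The minima of $t^T\Sigma t$ on $\{|t|_1=k\}$, $\{|t_1|=k\}$ and $\{|t_2|=k\}$ are $k^2/8$, $k^2/2$ and $k^2/4$. Under (B), the resulting risk bound is
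$$n^{-1}\exp\big((a\pi+o(1))\sqrt{\log n}\big),$$
with $a=\sqrt8$ for $\hat f_{\hat k}$ and the larger value $a=2+\sqrt2$ for the best rectangle.

**Comment.** In both examples the isotropic rule beats every fixed rectangle by an unbounded factor. The faster rates displayed for rectangles in [3, Section 3.1] are derived from a bound in which the penalty term has been dropped.

## 4. General super smooth multiplicative errors

We now allow any error density satisfying the following condition.

**[G]** $G$ has no zeros and is of class $C^{2d}$, $\log|G|$ is Lipschitz, and for some $\nu>0$ and all $|\alpha|\le2d$,
$$|G(t)|\le Ce^{-c|t|^\nu},\qquad|\partial^\alpha G(t)|\le C\log^{|\alpha|}(e+|t|)\,|G(t)| .$$

Choose integers $k(j)\ge1$ such that $\pi k(j)+2\log|G(j)|$ is bounded, and redefine $\mathbb J_k=\{j:k(j)=k\}$. All other notation is unchanged. From [G] we obtain
$$|G|^{-2}\asymp e^{\pi k(j)}\text{ on }Q_j,\qquad c|j|^\nu\le k(j)\le C|j|,\qquad N_k\le Ck^{d/\nu}. \tag{4.1}$$

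**Data-driven choice of the cells.** For $1\le k\le K$, let $\mathcal A_k$ be a family of non-empty sets $S\subset\mathbb J_k$, with weights $x_S\in[0,\sqrt n]$ satisfying $\sum_{S\in\mathcal A_k}e^{-x_S}\le1$. Let $\mathcal A$ be a family of sets $A\subset\mathbb J_{\le K}$ with $A_k\in\mathcal A_k\cup\{\emptyset\}$ for all $k$. Let $\hat A$ minimise $-\|\hat f_A\|^2+\operatorname{pen}(A)$ over $\mathcal A$, where
$$\operatorname{pen}(A)\ge\chi_0\sum_{k:A_k\ne\emptyset}(|A_k|+x_{A_k}+k)v_k . \tag{4.2}$$
Write $\|\cdot\|_A^2=(2\pi)^{-d}\int_{Q_A}|\cdot|^2$, define $\|\cdot\|_0$ likewise with $Q_0$, and put $\zeta(t)=n^{-1}\sum_iX_i^{it}-\mathcal M[f](t)$.

**Proposition 4.1 (Upper bound).** *Under [G] there is $\chi_0=\chi_0(g)$ such that, for any density $f$ and any sequence $(X_i)$ independent of the errors,*
$$\mathbb E\|\hat f_{\hat A}-f\|^2\le\min_{A\in\mathcal A}\Big\{4\sum_{j\notin A}\theta_j(f)^2+3\operatorname{pen}(A)\Big\}+\frac Cn+C\operatorname{rem}_n,$$
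*where $\operatorname{rem}_n=\mathbb E\|\zeta\|_0^2+\sum_{k\le K}\mathbb E(\|\zeta\|^2_{\mathbb J_k}-v_k)_+$. If (B) holds and $f$ is the marginal density, then $\operatorname{rem}_n\le C/n$.*

**Lower bounds.** Put $\Theta_k^2=\sum_{j\in\mathbb J_k}\theta_j^2$, $\epsilon_n=(\log\log n)^{-4d-1}$ and
$$\Phi_n(\theta)=\frac1n+\sum_{j\in\mathbb J}\theta_j^2\wedge v_{k(j)}+\sum_{k\ge1}\Theta_k^2\wedge kv_k .$$
The first sum is the usual risk of a hyperrectangle. The second is the price of adaptivity.

**Proposition 4.2 (Lower bound for a given profile).** *Assume [G]. Let $\theta$ be the profile of a density, or let it be supported in $\mathbb J_{\le K}$. Put $\varphi=\Phi_n(\theta)\wedge\epsilon_n$ and let $\delta\in(0,1)$. Every estimator satisfies $R_n(\tilde f,\mathcal F_0)\ge c/n$ and at least one of*
$$R_n(\tilde f,\mathcal F(\theta))\ge c_\delta\varphi,\qquad nR_n(\tilde f,\mathcal F_0)\ge c_\delta(n\varphi)^{1-\delta}.$$
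*In particular, $R_n(\tilde f,\mathcal F_0)\le H/n$ implies $R_n(\tilde f,\mathcal F(\theta))\ge c_H\varphi$.*

**Proposition 4.3 (Lower bound for an unknown profile).** *Under [G] there is $\eta>0$ with the following property. Let $k\le\log n/(2\pi)$ and $M=\lfloor N_k/k\rfloor\ge16$, and put $E=\eta kv_k\log M$. For every estimator $\tilde f$ there is a density $f$ whose profile is supported on $k$ cells of $\mathbb J_k$, such that $\sum_j\theta_j(f)^2=E$ and $R_n(\tilde f,\{f\})\ge E/4$.*

**Theorem 4.4 (Existence criterion).** *Under [G], a best sequence of estimators exists if and only if*
$$\operatorname{Leb}\{t:\varepsilon<|G(t)|\le2\varepsilon\}=O\big(\log(1/\varepsilon)\big)\qquad(\varepsilon\to0),$$
*or equivalently $N_k=O(k)$. More precisely:*

1. *If $N_k=O(k)$, the conclusions of Theorem 2.1 hold.*
2. *Let $\Lambda_n=\max_{k\le K}\log(e+N_k/k)$. There is an adaptive $(\check f_n)$ with $R_n(\check f_n,\mathcal F)=O(\Lambda_nR_n(\tilde f_n,\mathcal F))$ for all regularity classes and all adaptive $(\tilde f_n)$.*
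3. *If $N_k/k$ is unbounded, then for every $(\hat f_n)$ there are a weight $w$, an adaptive $(\tilde f_n)$ and integers $k_i$ with $N_{k_i}/k_i\to\infty$ such that*
$$R_n(\hat f_n,\mathcal F_w)\ge c\log(N_{k_i}/k_i)\,R_n(\tilde f_n,\mathcal F_w)\qquad\text{for }n=\lceil e^{2\pi k_i}\rceil .$$
*For $\chi^2$ errors, $w$ can be taken monotone.*

The criterion is not only a condition on the dimension. For $d=1$ and $G(t)=\exp(1-(1+t^2)^{\nu/2})$ with $0<\nu\le1$, a best estimator exists exactly when $\nu\ge1/2$.

## 5. Appendix

### 5.1 Useful inequalities

**Lemma 5.1 (Talagrand's inequality).** *Let $\eta_1,\dots,\eta_n$ be independent centred elements of a separable real Hilbert space. Suppose that $\|\eta_i\|\le b$, and that $\sum_i\mathbb E\langle\eta_i,h\rangle^2\le\tau$ for all unit vectors $h$. Then, for $u>0$,*
$$\mathbb P\Big(\Big\|\sum_i\eta_i\Big\|>2b\sqrt n+\sqrt{2\tau u}+4bu\Big)\le e^{-u}.$$

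*Proof.* By scaling, let $b=1$. Put $Z=\|\sum_i\eta_i\|$ and $v=2\mathbb EZ+\tau$. By [13, Theorem 1.1], $\mathbb P(Z\ge\mathbb EZ+x)\le\exp(-x^2/(2v+3x))$. Take $x=\sqrt{2vu}+3u$, and use $\sqrt{2vu}\le\sqrt{2\tau u}+\mathbb EZ+u$ and $\mathbb EZ\le\sqrt n$. ∎

**Lemma 5.2.** *Under (B), real centred variables $W_i=\phi(X_i)$ with $|\phi|\le2$ satisfy $\mathbb E(\sum_{i\le n}W_i)^4\le Cn^2$.*

*Proof.* Set $\beta_X(0)=1$. Consider four ordered indices with successive gaps $h_1,h_2,h_3$ and largest gap $h$. The covariance inequality, applied at the largest gap, bounds the mixed moment by $C\beta_X(h)+C\beta_X(h_1)\beta_X(h_3)$. At most $3n(h+1)^2$ ordered quadruples have largest gap $h$. The total is therefore at most
$$Cn\sum_{h<n}(h+1)^2\beta_X(h)+Cn^2\Big(\sum_h\beta_X(h)\Big)^2\le Cn^2 .\qquad∎$$

We also use the following standard facts; see [18, Chapter 2].

* For $n$-fold products, $2\mathrm{TV}^2\le\mathrm{KL}\le n\chi^2$, where $\chi^2$ refers to one observation.
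* The two error probabilities of a test sum to at least $1-\mathrm{TV}$. Hence the maximal risk over two densities is at least $\|f_1-f_2\|^2(1-\mathrm{TV})/8$.
* By Fano's inequality, a test between $M\ge16$ laws with pairwise $\mathrm{KL}\le\frac14\log M$ has average error probability at least $1/2$.

### 5.2 Proofs for Section 2

**Proof of Theorems 2.1 and 2.3.** We have $G(t)=\prod_l2^{it_l}\Gamma(\frac12+it_l)/\sqrt\pi$. The function $\log|G|=-\frac12\sum_l\log\cosh(\pi t_l)$ is Lipschitz. On the line $\frac12+i\mathbb R$, the digamma function is $O(\log(e+|t|))$ and each of its derivatives is bounded. Hence [G] holds with $\nu=1$, and we may take $k(j)=|j|_1$. Since $N_k\asymp k^{d-1}$, both theorems follow from Theorem 4.4. ∎

**Proof of Corollary 2.2.** Apply Proposition 4.1 with $f=f_V$, as in the proof of Theorem 4.4(1). By (A), $|\mathbb E\zeta(t)|\le\mathfrak c|t|_\infty\sqrt\Delta$. Since $\beta_X(h)\le\beta_V((h-1)\Delta)$, we also have $\operatorname{Var}\zeta(t)\le Cn^{-1}(1+\Delta^{-1}\int\beta_V)$. Now use $\operatorname{rem}_n\le\int_{|t|_\infty\le K+1}\mathbb E|\zeta|^2$. ∎

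**Proof of Theorem 2.4.** For $0\le m<d$ and points $z_0,\dots,z_m\in\mathbb N_0^d$ with $|z_i|_1=k$, consider the parallelepiped
$$\Pi=\Big\{z_0+\sum_{i=1}^m\lambda_i(z_i-z_0):|\lambda_i|\le1\Big\}.$$
Let $\mathcal A_k$ consist of the sets $\{j\in\mathbb J_k:(|j_1|,\dots,|j_d|)\in\Pi\}$. There are at most $d(k+1)^{d^2}$ of them, so we may take $x_S=\log|\mathcal A_k|\le Ck$. Let $\mathcal A$ contain all sets permitted by these families. Let $\bar f_n=\hat f_{\hat A}$, with $\operatorname{pen}=\chi\operatorname{cost}$ and $\chi$ large enough for (4.2). This sequence is adaptive because $\emptyset\in\mathcal A$.

*Step 1: covering.* Let $A\subset\mathbb J_{\le K}$ be a sublevel set of $w$. We construct $A'\in\mathcal A$ with $A'\supset A$ and $\operatorname{cost}(A')\le C\operatorname{cost}(A)$.

Let $P$ be the set of points of $A\cup\{0\}$ in $\mathbb N_0^d$, and let $P_k=\{z\in P:|z|_1=k\}$. The convex hull of $A\cup\{0\}$ is invariant under sign changes of the coordinates, and hence under shrinking them. By convexity of $w$,
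$$x\in\operatorname{conv}P\quad\Longrightarrow\quad\lfloor x\rfloor\in P .$$

Suppose $A_k\neq\emptyset$, and let $m$ be the affine dimension of $P_k$. Choose an $m$-simplex $T$ of maximal volume with vertices $z_0,\dots,z_m\in P_k$. By Cramer's rule, $P_k\subset\Pi$. Let $A'_k$ be the corresponding member of $\mathcal A_k$. If $A_k=\emptyset$, put $A'_k=\emptyset$.

The set $\Pi$ is covered by at most $(2d)^d$ translates $T+y$. On the lattice points of one translate, the map $z\mapsto\lfloor z-y\rfloor=z+\lfloor-y\rfloor$ is injective, with values in $\bigcup_{k-d<i\le k}P_i$. Since $|P_0|=1\le|A_k|$, we get
$$|A'_k|\le C\sum_{k-d<i\le k,\ i\ge1}|A_i| .$$
Multiplying by $v_k\le e^{\pi d}v_i$ and summing over $k$ proves the claim.

*Step 2: upper bound.* Write $r=r_n(w)$ and $A(u)=\{w\le1/u\}$. If $u$ is a large multiple of $(\log n)^{-2s}$, then $A(u)$ lies in the layers $k\le\log n/(2\pi)$. Hence $r=O((\log n)^{-2s})=o(\epsilon_n)$.

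For large $n$ we have $\operatorname{cost}(A(2r))\le2r<1\le v_K$, so $A(2r)\subset\mathbb J_{\le K}$. On $\mathcal F_w$, the squared bias of $A(2r)$ is at most $2r$. Step 1 and Proposition 4.1 give $R_n(\bar f_n,\mathcal F_w)\le Cr$.

*Step 3: lower bound.* If $r\le2/n$, use $R_n(\tilde f_n,\mathcal F_0)\ge c/n$. Otherwise $\operatorname{cost}(A(r/2))>r/2$. The same inequality holds for $A=A(r/2)\cap\mathbb J_{\le K}$: if the intersection removes a cell, then $A$ meets $\mathbb J_K$ by monotonicity.

Put $\tau=r/(2\operatorname{cost}(A))<1$. Define $\theta_j^2=\tau(1+k/|A_k|)v_k$ for $j\in A_k$, and $\theta_j=0$ outside $A$. Then $\sum_j\theta_j^2=r/2$, so $\mathcal F(\theta)\subset\mathcal F_w$. Moreover, $\Phi_n(\theta)\ge\tau\operatorname{cost}(A)=r/2$. Proposition 4.2 completes the proof. ∎

### 5.3 Proofs for Section 4

**Proof of Proposition 4.1.** Let $y=\widehat{\mathcal M}/G$ and $\mu=\mathcal M[f]$. Then $y-\mu=\xi+\zeta$, where
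$$\xi=n^{-1}\sum_i\eta_i,\qquad\eta_i(t)=Y_i^{it}/G(t)-X_i^{it}.$$
Given $(X_i)$, the $\eta_i$ are independent and centred.

*Concentration.* Fix $S\in\mathcal A_k$ and put $m=|S|$. By (4.1), $\|\eta_i\|_S^2\le Cme^{\pi k}$. The density $\gamma$ of $\log U_1$ is bounded, because $G$ is integrable. For $\|h\|_S=1$, Plancherel's identity therefore bounds the conditional variance of $\operatorname{Re}\langle\eta_i,h\rangle_S$ by
$$\|\gamma\|_\infty\int_{\mathbb R^d}\Big|(2\pi)^{-d}\int_{Q_S}e^{i\langle t,x\rangle}\frac{\overline{h(t)}}{G(t)}dt\Big|^2dx=\|\gamma\|_\infty\|h/G\|_S^2\le Ce^{\pi k}.$$
This bound does not involve $m$. By Lemma 5.1, with probability at least $1-e^{-u}$,
$$\|\xi\|_S^2\le Cv_k(m+u+mu^2/n).$$
Take $u=x_S+4k+z$ with $z\geq0$. Since $(x_S+4k)^2\le Cn$ and $m\le Cn$, the right-hand side is at most $C_1v_k(m+x_S+k+z+z^2)$. Integration over $z$ gives
$$\mathbb ET_S\le3C_1v_ke^{-x_S-4k},\qquad T_S:=\big(\|\xi\|_S^2-C_1(m+x_S+k)v_k\big)_+ .$$

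Put $\chi_0=5(C_1+1)$ and
$$T=2\sum_{k\le K}\Big[(\|\zeta\|^2_{\mathbb J_k}-v_k)_++\sum_{S\in\mathcal A_k}T_S\Big].$$
Since $4>\pi$, we have $\mathbb ET\le C/n+2\operatorname{rem}_n$. Furthermore,
$$\|y-\mu\|_A^2\le\tfrac25\operatorname{pen}(A)+T\qquad\text{for all }A\in\mathcal A. \tag{5.1}$$

*Comparison.* For $A\in\mathcal A$, the definition of $\hat A$ gives
$$\|y\|^2_{A\setminus\hat A}\le\|y\|^2_{\hat A\setminus A}+\operatorname{pen}(A)-\operatorname{pen}(\hat A).$$
Applying $(a+b)^2\le2a^2+2b^2$ twice,
$$\|\mu\|^2_{A\setminus\hat A}\le4\|\mu\|^2_{\hat A\setminus A}+4\|y-\mu\|^2_{\hat A}+2\|y-\mu\|_A^2+2\operatorname{pen}(A)-2\operatorname{pen}(\hat A).$$
The loss equals $\|y-\mu\|_0^2+\|y-\mu\|_{\hat A}^2+\|\mu\|^2_{\mathbb J\setminus\hat A}$. By (5.1), it is at most
$$\|y-\mu\|_0^2+4\|\mu\|^2_{\mathbb J\setminus A}+3\operatorname{pen}(A)+7T .$$
As $\mathbb E\|\xi\|_0^2\le C/n$, the first assertion follows.

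Under (B), Lemma 5.2 gives $\mathbb E|\zeta(t)|^4\le C/n^2$. Using $(a-v)_+\le a^2/v$, we obtain $\operatorname{rem}_n\le Cn^{-1}(1+\sum_kN_k^2e^{-\pi k})\le C/n$. ∎

**Construction of the hypotheses.** For the lower bounds we take $(X_i)$ i.i.d. and replace $f$ by the density $q$ of $\log X_1$. This is an isometry into $L^2(\mathbb R^d)$. It turns $\mathcal M[f]$ into the Fourier transform $q^*$, and $\log Y_1$ has density $q*\gamma$. Put
$$\ell=\log\log n,\qquad L=(\log n)^{2/\nu},\qquad\mathbb J'=\{j:|j|_\infty\le3L\},\qquad\varpi(x)=\prod_l(1+x_l^2)^{-1}.$$
By (4.1), $\mathbb J_{\le K}\subset\mathbb J'$. Fix a real Schwartz function $\kappa$ with $\kappa^*=1$ on $[-1,1]^d$ and $\kappa^*=0$ outside $[-2,2]^d$, and write $\kappa_L=L^d\kappa(L\,\cdot)$.

The Fejér density $F(x)=2(1-\cos(x/2))/(\pi x^2)$ has transform $(1-2|t|)_+$. Hence
$$q_0(x)=\prod_l\tfrac12\big(F(x_l)+F(x_l+2\pi)\big)$$
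corresponds to a member of $\mathcal F_0$, and $q_0\asymp\varpi$. Since $\varpi(x-y)\ge c\,\varpi(x)\varpi(y)$, also $q_0*\gamma\ge c\varpi$.

Fix a real Schwartz function $\psi\ne0$ with $\psi^*$ supported in the interior of $Q_0$, and let $\psi_j=\psi\cos\langle j,\cdot\rangle$. Define $h_j$ by $h_j^*=\lambda_j\psi_j^*/G$, where $\lambda_j>0$ is chosen so that $\|h_j\|_2=1$. The $h_j$ are real and orthonormal, $h_j^*$ is supported in $Q_j$, and $\lambda_j^2\asymp e^{-\pi k(j)}$. For $a\in\mathbb R^{\mathbb J'}$ set
$$q_a=q_0+\sum_ja_jh_j,\qquad p_a=q_a*\gamma=p_0+\sum_ja_j\lambda_j\psi_j .$$

**Lemma 5.3.** *Each $q_a$ is integrable, with integral $1$ and profile $(|a_j|)$. There is $\eta_0\in(0,1)$ such that:*

1. *If $|a|_2,|a'|_2\le\eta_0$, then $p_a$ is a positive density and $\chi^2(p_a,p_{a'})\le C\sum_j(a_j-a_j')^2e^{-\pi k(j)}$.*
2. *If $|a|_1^2\le\eta_0^2\epsilon_n$, then $q_a\ge0$.*
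3. *If $|a|_2^2\le\eta_0^2\epsilon_n$, then $q_{\omega a}\ge0$ for at least $7/8$ of all sign vectors $\omega\in\{\pm1\}^{\mathbb J'}$.*

*Proof.* The transform of $u_j=h_j/\varpi$ is $\prod_l(1-\partial_l^2)h_j^*$. Condition [G] implies $|\partial^\alpha(1/G)|\le C\log^{|\alpha|}(e+|t|)/|G|$ for $|\alpha|\le2d$. Thus, for $j\in\mathbb J'$, the function $u_j^*$ is supported in $Q_j$ and bounded by $C\ell^{2d}$. Consequently
$$\|u_j\|_p\le C\ell^{2d},\qquad2\le p\le\infty .$$
This proves integrability and (2), and $\int h_j=h_j^*(0)=0$.

For (1), note that $\sum_j\lambda_j^2<\infty$ gives $|p_a-p_0|\le C|a|_2\varpi$. Hence $p_a,p_{a'}\ge c\varpi$ if $\eta_0$ is small, and
$$\chi^2(p_a,p_{a'})\le C\int\frac{\psi^2}{\varpi}\Big|\sum_j(a_j-a'_j)\lambda_j\cos\langle j,x\rangle\Big|^2dx .$$
The $2\pi$-periodisation of $\psi^2/\varpi$ is bounded, so orthogonality of the cosines gives (1).

For (3), let $W=\sum_j\omega_ja_ju_j$ with independent uniform signs, and let $p=2\ell$. Since $W=W*\kappa_{4L}$, Hölder's inequality gives $\|W\|_\infty\le CL^{d/p}\|W\|_p\le C\|W\|_p$. By the inequalities of Khintchine and Minkowski,
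$$\mathbb E\|W\|_\infty\le C\sqrt p\,\Big(\sum_ja_j^2\|u_j\|_p^2\Big)^{1/2}\le C|a|_2\,\epsilon_n^{-1/2}\le C\eta_0 .$$
As $q_{\omega a}\ge(c-\|W\|_\infty)\varpi$, Markov's inequality proves (3). ∎

**Proof of Proposition 4.2.** Let $T_1=\sum_{j\notin\mathbb J'}\theta_j^2$, and let $T_2,T_3$ be the two sums in $\Phi_n(\theta\mathbb 1_{\mathbb J'})$. Then $\Phi_n(\theta)\le1/n+2T_1+T_2+T_3$. So one of $1/n,T_1,T_2,T_3$ is at least $\sigma:=\varphi/5$. Below, $\eta\le\eta_0$ denotes a small constant.

*Case $1/n\ge\sigma$.* Compare $q_0$ with $(1-u)q_0+u\,q_0(\cdot-z)$, where $z$ is a fixed unit vector and $u=\eta/\sqrt n$. Both belong to $\mathcal F_0$. Their $\chi^2$ divergence is at most $Cu^2$, and it does not increase under convolution with $\gamma$. Their squared distance is $cu^2$. The two-point bound gives $R_n(\tilde f,\mathcal F_0)\ge c/n$, which holds in all cases. It remains to note that $\mathcal F_0\subset\mathcal F(\theta)$.

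*Case $T_1\ge\sigma$.* Here $\theta$ must be the profile of a density $q$. The signed measure $\delta_0-\kappa_L\,dx$ has mass zero. It therefore equals $m(\mu_+-\mu_-)$ with probability measures $\mu_\pm$ and $m=\int\kappa_+$. The densities $q_\pm=q*\mu_\pm$ belong to $\mathcal F(\theta)$, and $\|q_+-q_-\|_2^2\ge T_1/m^2$. On the other hand,
$$\|(q_+-q_-)*\gamma\|_1\le C\|\gamma-\gamma*\kappa_L\|_1\le C\Big\|\prod_l(1-\partial_l^2)\big[G(1-\kappa_L^*)\big]\Big\|_1 .$$
By [G], this is at most $C\int_{|t|_\infty\ge L}\log^{2d}(e+|t|)e^{-c|t|^\nu}dt=o(1/n)$. The laws of the two samples are thus within total variation distance $1/2$, and the two-point bound applies.

*Case $T_2\ge\sigma$.* Choose $0\le b_j\le\theta_j\wedge v_{k(j)}^{1/2}$, $j\in\mathbb J'$, with $|b|_2^2=\sigma$, and put $a=\eta b$. By Lemma 5.3(1), every $p_{\omega a}$ is a density, and changing one sign changes the law of the sample by at most $1/2$ in total variation.

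Let $\hat\omega_j$ be the sign of $\langle\tilde q,h_j\rangle$. Then
$$\|\tilde q-q_{\omega a}\|_2^2\ge D_\omega:=\sum_ja_j^2\mathbb 1\{\hat\omega_j\neq\omega_j\}.$$
The average of $\mathbb E_\omega D_\omega$ over all $\omega$ is at least $|a|_2^2/4$. By Lemma 5.3(3), those $\omega$ for which $q_{\omega a}$ is not a density contribute at most $|a|_2^2/8$. Hence the risk at some density $q_{\omega a}\in\mathcal F(\theta)$ is at least $\eta^2\sigma/8$.

*Case $T_3\ge\sigma$.* Replace $\theta$ by $\theta\mathbb 1_{\mathbb J'}$. By the first case, we may assume that $n\sigma$ exceeds a large constant $C_\delta$. Choose $b_k\ge0$ with $b_k^2\le\Theta_k^2\wedge kv_k$ and $\sum_kb_k^2=\sigma$. Let $k_0\ge1$ be minimal with $\sum_{k\le k_0}kv_k\ge\sigma/2$. Then
$$\sum_{k\ge k_0}b_k^2\ge\frac\sigma2,\qquad n\sigma e^{-\pi k_0}\le3k_0,\qquad k_0\le1+\frac{\log(n\sigma)}\pi .$$
Set $a_j=\eta\,\omega_j\theta_jb_k/\Theta_k$ for $j\in\mathbb J_k$ with $k\ge k_0$ and $\Theta_k>0$, and $a_j=0$ otherwise. By Lemma 5.3(3), the signs can be chosen so that $q_a$ is a density in $\mathcal F(\theta)$. We have $|a|_2^2\ge\eta^2\sigma/2$. For $\eta=\eta(\delta)$ small,
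$$n\chi^2(p_a,p_0)\le C\eta^2n\sigma e^{-\pi k_0}\le\tfrac\delta2\log(n\sigma).$$
The likelihood ratio of the samples therefore has second moment at most $(n\sigma)^{\delta/2}$ under $q_0$.

Suppose that $nR_n(\tilde f,\mathcal F_0)\le(n\sigma)^{1-\delta}$. Following [4], we apply the Cauchy–Schwarz inequality:
$$\mathbb E_a\|\tilde q-q_0\|_2\le\sqrt\sigma\,(n\sigma)^{-\delta/4}\le|a|_2/2 .$$
Hence $\mathbb E_a\|\tilde q-q_a\|_2^2\ge|a|_2^2/4\ge\eta^2\sigma/8$. This proves the alternative.

For the last assertion take $\delta=1/2$. The second inequality of the alternative then forces $\varphi\le C_H/n$, and the bound $c/n$ applies. ∎

**Proof of Proposition 4.3.** Take $k$ disjoint groups of $M$ cells in $\mathbb J_k$, and select one cell from each group, independently and uniformly. Let $a_j=\sqrt{E/k}$ on the selected cells and $a_j=0$ elsewhere. Since $|a|_1^2=kE\le Cn^{-1/2}\log^3n$, Lemma 5.3(2) shows that every $q_a$ is a density.

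Fix the selections outside one group. The $M$ remaining sample laws have pairwise $\mathrm{KL}\le C\eta\log M\le\frac14\log M$ if $\eta$ is small. Estimate the selected cell by the candidate whose coefficient vector on this group is nearest to $(\langle\tilde q,h_j\rangle)_j$. By Fano's inequality, this fails with probability at least $1/2$. Each failure contributes at least $E/(2k)$ to the loss on that group. Summing over the groups, the average risk is at least $E/4$. ∎

**Proof of Theorem 4.4.** By (4.1), the set $\{\varepsilon<|G|\le2\varepsilon\}$ meets only layers of index $\frac2\pi\log(1/\varepsilon)+O(1)$. Conversely, each layer is covered by boundedly many such sets. The two conditions are therefore equivalent, and it suffices to prove (1)–(3).

For a regularity class $\mathcal F$, splitting the sums at $k=\log n/(2\pi)$ gives
$$\sup_{f\in\mathcal F}\Phi_n(\theta(f))=O((\log n)^{-2s})=o(\epsilon_n).$$
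By Proposition 4.2, for $n\ge n_0(\mathcal F)$ every estimator with $R_n(\tilde f,\mathcal F_0)\le H/n$ thus satisfies
$$R_n(\tilde f,\mathcal F)\ge c_H\sup_{f\in\mathcal F}\Phi_n(\theta(f)). \tag{5.2}$$
Below we write $\theta=\theta(f)$. Since $\theta_j^2\le1\le v_K$, the layers beyond $K$ enter the first sum of $\Phi_n(\theta)$ with their full energy.

*(1)* Take $\mathcal A=\{\mathbb J_{\le k}:0\le k\le K\}$, with $\mathcal A_k=\{\mathbb J_k\}$ and weight $0$ for each non-empty layer. As $\operatorname{cost}(\mathbb J_{\le k})\le Ckv_k$, the penalty $\chi kv_k$ satisfies (4.2) for large $\chi$. Proposition 4.1 gives (2.1).

Evaluate (2.1) at the largest $k\le K$ with $\Theta_k^2>kv_k$, or at $k=0$ if there is none. Both $kv_k$ and $\sum_{i>k}\Theta_i^2$ are then at most $\Phi_n(\theta)$. So the risk is at most $C\Phi_n(\theta)$, and (5.2) concludes.

*(2)* Allow all subsets of $\mathbb J_{\le K}$, with equality in (4.2). For $S\subset\mathbb J_k$ with $|S|=m$, put $x_S=m\log(2eN_k/m)\le2N_k$. These weights are admissible, since $\binom Nm\le(eN/m)^m$. From $m\log(k/m)\le k$ we get $x_S\le C\Lambda_n(m+k)$, and hence $\operatorname{pen}\le C\Lambda_n\operatorname{cost}$.

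For $k\le K$, let $A_k=\{j\in\mathbb J_k:\theta_j^2>v_k\}$ if $\Theta_k^2>kv_k$, and $A_k=\emptyset$ otherwise. Comparing layer by layer,
$$\sum_{j\notin A}\theta_j^2+\operatorname{cost}(A)\le\Phi_n(\theta).$$
By Proposition 4.1, the risk of $\check f_n=\hat f_{\hat A}$ is at most $C\Lambda_n\Phi_n(\theta)$. Taking $A=\emptyset$ instead shows that it is at most $C/n$ on $\mathcal F_0$. Now use (5.2).

*(3)* Choose $k_1$ large and $k_{i+1}\ge2k_i$, such that $M_i=\lfloor N_{k_i}/k_i\rfloor\ge16$ and $M_i\to\infty$. Let $n_i=\lceil e^{2\pi k_i}\rceil$. Proposition 4.3, applied to $\hat f_{n_i}$, gives a density $f_i$ with profile supported on a set $S_i\subset\mathbb J_{k_i}$ of $k_i$ cells. Its energy is
$$E_i\asymp k_ie^{-\pi k_i}\log M_i ,$$
and the risk of $\hat f_{n_i}$ at $f_i$ is at least $E_i/4$. By (4.1), $E_{i+1}\le Ce^{-3\pi k_i/2}<E_i$.

Define
$$D_i=S_1\cup\dots\cup S_i\cup\{j:k(j)\le k_i/2\},\qquad D_0=\emptyset .$$
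For $\chi^2$ errors, add to $D_i$, for each of its elements $j$, all $j'\in\mathbb J$ with $|j'_l|\le|j_l|$ for every $l$. The sum of $e^{\pi|j'|_1}$ over these $j'$ is at most $Ce^{\pi|j|_1}$. In either case the $D_i$ increase to $\mathbb J$, and
$$D_i\subset\mathbb J_{\le k_i},\qquad\sum_{j\in D_i}e^{\pi k(j)}\le Ck_ie^{\pi k_i}.$$

Put $w=1/E_i$ on $D_i\setminus D_{i-1}$. Since $|j|\le Ck_i^{1/\nu}$ on $D_i$, we have $w(j)\ge c|j|^2$. For $\chi^2$ errors, $w$ is monotone. Moreover $f_i\in\mathcal F_w$, so that
$$R_{n_i}(\hat f_{n_i},\mathcal F_w)\ge E_i/4 .$$

For $n=n_i$, let $\tilde f_n=\hat f_{\hat A}$ with $\mathcal A=\{\emptyset,D_i\}$, zero weights and $\operatorname{pen}=\chi_0\operatorname{cost}$. For all other $n$, let $\tilde f_n=\hat f_\emptyset$. By Proposition 4.1 this sequence is adaptive, and
$$R_{n_i}(\tilde f_{n_i},\mathcal F_w)\le4E_{i+1}+Ck_ie^{\pi k_i}/n_i\le CE_i/\log M_i .$$
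The last two displays prove (3). ∎

## References

[1] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3 (2001), 203–268.

[2] S. Brenner Miguel. Anisotropic spectral cut-off estimation under multiplicative measurement errors. *J. Multivariate Anal.* 190 (2022), 104990.

[3] S. Brenner Miguel. Volatility density estimation by multiplicative deconvolution. arXiv:2210.00054, 2022.

[4] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24 (1996), 2524–2535.

[5] C. Butucea and A. B. Tsybakov. Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471, 2004.

[6] T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27 (1999), 898–924.

[7] L. Cavalier, Y. Golubev, O. Lepski and A. Tsybakov. Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. *Theory Probab. Appl.* 48 (2004), 426–446.

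[8] F. Comte and V. Genon-Catalot. Penalized projection estimator for volatility density. *Scand. J. Statist.* 33 (2006), 875–893.

[9] F. Comte and C. Lacour. Anisotropic adaptive kernel deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013), 569–609.

[10] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81 (1994), 425–455. See also [12].

[11] D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18 (1990), 1416–1437.

[12] D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.* 22 (1994), 1947–1975.

[13] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33 (2005), 1060–1077.

[14] B. A. Mair and F. H. Ruymgaart. Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.* 56 (1996), 1424–1444.

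[15] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.* 91 (1954), 245–301.

[16] A. B. Tsybakov. Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26 (1998), 2420–2469.

[17] A. B. Tsybakov. On the best rate of adaptive estimation in some inverse problems. *C. R. Acad. Sci. Paris Sér. I* 330 (2000), 835–840.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[19] B. van Es and P. Spreij. Estimation of a multivariate stochastic volatility density by kernel deconvolution. *J. Multivariate Anal.* 102 (2011), 683–697.
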